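# A Uniqueness Theorem for Uncertainty Quantification in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neither entropy nor variance satisfies all the axioms that Bülte et al. (2025a) proposed for uncertainty measures in regression. Infinitely many measures that do satisfy them are now known, which leaves open how to choose one. In classification, the chain rule makes this choice by singling out Shannon entropy. We formulate a general chain rule that covers both Shannon's identity and the additivity of variance across outputs. We prove that, among regular measures respecting Euclidean isometries and changes of scale, exactly two have such a rule, up to a constant multiple. One is the variance. The other is the maximal covariance with a standard Gaussian vector, and it alone satisfies all the axioms. It also obeys a sharp law of total uncertainty that detects every disagreement between models. Finally, we characterize it a second time, without a chain rule, as the smallest measure in a natural class.

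## 1 Introduction

A probabilistic regression model can be uncertain because the target is noisy or because its distribution is unknown. These *aleatoric* and *epistemic* sources are usually quantified by decomposing either the differential entropy or the variance of the prediction.

Bülte et al. (2025a) tested both decompositions against six axioms. Entropy can be negative and can decrease under a mean-preserving spread. Variance reports no epistemic uncertainty when models disagree about anything other than the mean. They asked whether some measure satisfies all six axioms. Energy scores provide a continuum of examples (Bülte et al., 2025b). Thus the axioms reject both standard measures without selecting a replacement.

The six axioms do not say how the uncertainty of several outputs is assembled from that of the parts. Entropy and variance each have a rule for this, and for entropy that rule is the basis of its characterization (Shannon, 1948; Khinchin, 1957). We ask whether the defects of the two measures can be repaired while keeping a rule of this kind. They can, in exactly one way.

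**Contributions.** Our main result classifies all measures that have a chain rule, without prescribing the formula in that rule (Theorem 5.1). The solutions are the multiples of the variance and of the *width*

$$
W(P)=\max\{\mathbb E\langle Y,G\rangle : Y\sim P,\ G\sim\mathcal N(0,I_d)\}, \tag{1}
$$

where the maximum is over couplings. We prove a sharp inequality relating the total and aleatoric width (Proposition 5.2), and conclude that the width is the unique measure with a chain rule that satisfies all six axioms (Corollary 5.3). We also show that it is the smallest additive measure of degree one that respects convex order and contractions (Theorem 5.4). The functional (1) is classical. The characterizations are, to our knowledge, new.

## 2 Representing and quantifying uncertainty

We fix the covariates and suppress them. The letters $X,Y$ always denote blocks of targets, and $G$ denotes a standard Gaussian vector. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ with finite second moment, and let $\mathsf d_1,\mathsf d_2$ be the Wasserstein distances of orders one and two.

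### 2.1 Uncertainty representation

Epistemic uncertainty is represented by a second-order distribution $Q$ on $\mathcal P_d$ whose mixture $\overline P$ belongs to $\mathcal P_d$. Equivalently, we use a pair $(Y,\theta)$, where $\theta$ takes values in a standard Borel space and the conditional law $P_\theta$ of $Y$ has distribution $Q$. This includes the parametric setting of Bülte et al. (2025a) for identifiable families.

### 2.2 Uncertainty quantification

An *uncertainty measure* is a function $H:\bigcup_d\mathcal P_d\to\mathbb R$. Write $H(Y)$ for its value at the law of $Y$, and put $H(Y\mid\theta)=\mathbb E\,H(P_\theta)$. Total, aleatoric and epistemic uncertainty are

$$
\mathrm{TU}=H(Y),\qquad \mathrm{AU}=H(Y\mid\theta),\qquad \mathrm{EU}=\mathrm{TU}-\mathrm{AU}.
$$

We also record the disagreement between the point predictions,

$$
\mathrm{DU}=H(\mathbb E[Y\mid\theta]),
$$

and call $\tau(Y,\theta)=(\mathrm{TU},\mathrm{AU},\mathrm{DU})$ the *summary* of the pair. It determines every term of the two standard decompositions.

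*Entropy-based measures.* When $H$ is Shannon or differential entropy, on their respective domains, EU is the mutual information $I(Y;\theta)$.

*Variance-based measures.* For $\mathbb V(Y)=\operatorname{tr}\operatorname{Cov}(Y)$, the law of total variance says that $\mathrm{EU}=\mathrm{DU}$.

*Width-based measures.* By Kantorovich duality (Villani, 2009),

$$
W(P)=\inf_{S\text{ convex}}\ \mathbb E_P S(Y)+\mathbb E\,S^*(G), \tag{2}
$$

where $S^*$ is the convex conjugate. Hence the width, like entropy and variance, is a Bayes risk. Its loss is the dual objective of vector quantile regression with a Gaussian reference (Carlier et al., 2016).

## 3 Formal properties

**Definition 3.1 (Regularity).** A measure is *regular* if it vanishes on point masses and is Lipschitz for $\mathsf d_2$ on bounded subsets of each $\mathcal P_d$.

**Definition 3.2 (Chain rule).** A measure *has a chain rule* if there is a function $\Psi:\mathbb R^3\to\mathbb R$ such that, for all jointly distributed square-integrable $X,Y$,

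$$
H(X,Y)=\sup_\theta\big\{H(X\mid\theta)+\Psi(\tau(Y,\theta))\big\}. \tag{3}
$$

The supremum is over all $\theta$ jointly distributed with $(X,Y)$, that is, over all second-order distributions with the given mixture. No property of $\Psi$ is assumed.

> **A0:** TU, AU and EU are non-negative.
>
> **A1:** EU vanishes exactly when $Q$ is a point mass.
>
> **A2:** EU is nondecreasing in the convex order of $Q$.
>
> **A3:** $H$ is nondecreasing in the convex order on each $\mathcal P_d$.
>
> **A4:** $H$ is invariant under affine isometric embeddings $\mathbb R^d\to\mathbb R^m$.
>
> **A5:** There is a *degree* $p$ with $H(\lambda Y)=\lambda^pH(Y)$ for all $\lambda>0$.
>
> **A6:** $H$ has a chain rule.

*Axioms A0–A3.* These are the axioms of Bülte et al. (2025a).

*Axiom A4.* The original axiom asks for translation invariance. We also ask that orthogonal changes of coordinates and additional constant outputs have no effect.

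*Axiom A5.* The original axiom allows $g(\lambda)H(Y)+c(\lambda)$ with $g,c$ nondecreasing. For a nonzero regular measure, point masses force $c=0$. Then $g$ is multiplicative and monotone, hence a power.

*Axiom A6.* This is our addition. Suppose we learn $\theta$. We count the uncertainty that remains in $X$, and add a charge for $Y$ computed from its own summary. The axiom says that no such account exceeds the joint uncertainty and that the best accounts exhaust it.

Both classical rules have this form. For the variance, take $\Psi=\mathrm{TU}$, so that a constant $\theta$ is optimal. For Shannon entropy on finite sets, take $\Psi=\mathrm{TU}-\mathrm{AU}$. Indeed,

$$
H(X\mid\theta)+I(Y;\theta)\le H(X\mid Y,\theta)+H(Y)\le H(X,Y),
$$

with equality for $\theta=Y$.

## 4 Comparison on predictive models

The width has the units of the target. Standard optimal transport formulas give $W(\mathcal N(\mu,\Sigma))=\operatorname{tr}\Sigma^{1/2}$. For a univariate distribution function $F$, they give

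$$
W(P)=\int_0^1F^{-1}(z)\,\Phi^{-1}(z)\,dz, \tag{4}
$$

where $\Phi$ is the standard normal distribution function.

*Deep ensembles.* For equally weighted members $\mathcal N(\mu_j,\sigma_j^2)$, AU is the average of the $\sigma_j$, and TU is (4) evaluated at the mixture. Two members with equal means have zero variance-based EU. For the width, Proposition 5.2 gives

$$
\mathrm{TU}^2-\mathrm{AU}^2\ge(\sigma_1-\sigma_2)^2/\pi^2 .
$$

*Deep evidential regression.* For a Normal-Inverse-Gamma distribution with parameters $(\gamma,\upsilon,\alpha,\beta)$ and $\alpha>1$,

$$
\mathrm{AU}=\sqrt\beta\,\frac{\Gamma(\alpha-\frac12)}{\Gamma(\alpha)},\qquad
\mathrm{TU}=\sqrt{\frac{\beta(1+\upsilon)}{\alpha\upsilon}}\;W(t_{2\alpha}),
$$

where $t_{2\alpha}$ is Student's distribution. Both stay bounded as $\alpha\downarrow1$, where the variance-based quantities diverge.

## 5 Assessment of properties

All proofs are in Appendix A.

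**Theorem 5.1 (Classification).** *A regular uncertainty measure satisfies A0, A4, A5 and A6 if and only if*

$$
H=c\,\mathbb V\qquad\text{or}\qquad H=c\,W
$$

*for some $c\ge0$. The chain rule of the width is*

$$
W(X,Y)=\max_\theta\big\{W(X\mid\theta)+W(\mathbb E[Y\mid\theta])\big\}. \tag{5}
$$

Neither the degree nor the function $\Psi$ is prescribed, and the hypotheses mention neither Gaussian laws nor transport. The conclusion is an identity, so it determines EU as well as TU and AU. In particular, no energy score of degree $1\le p<2$ has a chain rule.

The proof first makes $\Psi$ sublinear and tests it on Gaussian pairs, which leaves only degrees one and two. In degree one, revealing a Gaussian vector gradually gives $H\ge cW$. For the reverse inequality, we rotate many independent copies of $Y$ by a Hadamard matrix and apply the chain rule to one coordinate at a time. The nearly optimal choices of $\theta$ generate a martingale. After rotating back, the central limit theorem turns this martingale into the Gaussian vector in (1).

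**Proposition 5.2 (Law of total uncertainty).** *The width satisfies A0–A6. For every 1-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$, it satisfies $W(f(Y))\le W(Y)$ and*

$$
\mathrm{TU}^2\ \ge\ \mathrm{AU}^2+W\big(\mathbb E[f(Y)\mid\theta]\big)^2 . \tag{6}
$$

*In particular, an equally weighted ensemble $\{P_1,P_2\}$ has $\mathrm{TU}^2-\mathrm{AU}^2\ge \mathsf d_1(P_1,P_2)^2/(2\pi)$ in every dimension.*

Equality holds in (6) when $Y,\theta$ are jointly Gaussian scalars and $f$ is the identity. In that case it is the law of total variance. In general, (6) accounts for disagreement about every Lipschitz feature of the target, which is why the width satisfies A1. The variance violates A1, so we obtain the following.

**Corollary 5.3 (Uniqueness).** *Up to a positive multiple, the width is the only regular uncertainty measure satisfying A0–A6.*

The width is also distinguished when no chain rule is required.

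**Theorem 5.4 (Minimality).** *Let $H$ be regular and satisfy A0, A3, A4, and A5 with $p=1$. Suppose that $H(X,Y)=H(X)+H(Y)$ for independent $X,Y$, and that $H(f(Y))\le H(Y)$ for all 1-Lipschitz maps between Euclidean spaces. Then*

$$
H\ge cW,\qquad c=H(\mathcal N(0,1)).
$$

The width itself satisfies these hypotheses. Once the unit is fixed, it is therefore the uncertainty that every measure in this class must report.

## 6 Related work

Wimmer et al. (2023) assessed the entropy decomposition axiomatically in classification, and Bülte et al. (2025a) brought this approach to regression. Bülte et al. (2025b) derive measures from kernel scores, and Goring et al. (2026) derive them from highest density regions. These papers verify axioms for proposed measures. Theorem 5.1 supplies a converse.

Classical converse results characterize Shannon entropy (Shannon, 1948; Khinchin, 1957). More recently, Hu and Wang (2026) characterize the variance among Jensen gaps. Whitmeyer (2026) characterizes it on centered laws by convex order and additivity under convolution. Neither entropy nor variance meets A0–A5 in regression.

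The width is known as Fernique's functional in the theory of Gaussian processes. Liu (2025) and Khribch and Chérief-Abdellatif (2026) describe it by information integrals, up to constant factors. The closest axiomatic result is that of Ekeland et al. (2012), who characterize maximal correlation risk measures by comonotonic additivity or strong coherence. Their reference distribution is arbitrary, and their axioms concern sums of random vectors.

The martingale part of our proof draws on De Meyer (2010), who obtained the univariate width as a limit of maximal martingale variations, and on the martingale formula for it in Backhoff-Veraguas et al. (2020). De Meyer assumes Lipschitz continuity in $L^q$ for some $q<2$, which controls rare jumps. Our Hadamard rotation provides that control instead. Proving Gaussian extremality by rotating independent copies is a standard idea (see Geng and Nair, 2014).

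## 7 Discussion

The defects of entropy and variance can be removed without giving up a chain rule, and doing so determines the measure. In one dimension, the resulting measure is computed by the single quantile integral (4).

**Limitations.** Uniqueness depends on A6 and on the Euclidean form of A4, so outputs must be expressed in comparable units. Regularity excludes degrees below one by assumption. We give no experiments, and computing the multivariate width requires solving a transport problem.

**Future work.** We do not know whether Theorem 5.1 remains true when the charge in (3) may depend on the entire second-order distribution of $Y$, rather than on its summary. We also do not know whether the hypotheses of Theorem 5.4 already force $H=cW$.

## Appendix A Proofs

We use two standard transport facts. Convergence in $\mathsf d_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2009). The maximum in (1) is attained by a coupling of the form $Y=T(G)$ (Brenier, 1991).

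For a variable $\theta$, a *finite approximation* is a sequence of finitely valued functions $\theta^{(j)}$ of $\theta$ whose $\sigma$-fields increase to $\sigma(\theta)$.

### A.1 Width-based measures

*Proof of Proposition 5.2.* Gluing couplings and applying Cauchy–Schwarz gives $|W(P)-W(P')|\le\sqrt d\,\mathsf d_2(P,P')$, so $W$ is regular. Axiom A5 holds with $p=1$. Axiom A4 holds because $G$ is centered and its orthogonal projections are standard Gaussian.

*A0 and A2.* The independent coupling gives $W\ge0$. If $P$ is not a point mass, a monotone coupling along a direction of positive variance gives $W(P)>0$. By (2), $W$ is an infimum of affine functionals. It is therefore concave and satisfies $W(Y\mid\theta)\le W(Y)$. Convexly ordered second-order distributions have the same mixture, so convexity of $-W$ gives A2.

*A6.* Let $\theta$ be finitely valued and put $M=\mathbb E[Y\mid\theta]$. Conditionally on each value of $\theta$, couple a standard Gaussian $G_1$ optimally with $X$. Couple a standard Gaussian $G_2$ optimally with $M$, independently of $(X,Y,G_1)$ given $\theta$. The conditional law of $G_1$ given $(\theta,G_2)$ is standard Gaussian, so $(G_1,G_2)$ is standard Gaussian. Hence

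$$
W(X,Y)\ge\mathbb E\langle X,G_1\rangle+\mathbb E\langle Y,G_2\rangle=W(X\mid\theta)+W(M).
$$

This extends to general $\theta$ by finite approximation, because $W(X\mid\theta^{(j)})\ge W(X\mid\theta)$ and the conditional means converge in $L^2$.

For equality, let $(G_1,G_2)$ be optimal for $(X,Y)$ and take $\theta=G_2$. Then $W(X\mid\theta)\ge\mathbb E\langle X,G_1\rangle$ and $W(M)\ge\mathbb E\langle Y,G_2\rangle$. This proves (5).

*A3.* If $M$ is below $Y$ in convex order, they can be coupled with $\mathbb E[Y\mid M]=M$ (Strassen, 1965). Apply (5) with $X=0$ and $\theta=M$.

*Contractions.* For $P=\sum_i\pi_i\delta_{y_i}$ with finitely many, possibly repeated, points, duality reads

$$
W(P)=\inf_b\Big\{\sum_i\pi_ib_i+\mathbb E\max_i\big(\langle y_i,G\rangle-b_i\big)\Big\}.
$$

The Sudakov–Fernique inequality states that $\mathbb E\max_iA_i\le\mathbb E\max_iB_i$ for Gaussian vectors with equal means and $\mathbb V(A_i-A_j)\le\mathbb V(B_i-B_j)$ for all $i,j$ (Chatterjee, 2005). Thus replacing $y_i$ by $f(y_i)$ cannot increase the expression in braces. Continuity gives $W(f(Y))\le W(Y)$ for every $Y$.

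*Inequality (6) and A1.* For $s,t\ge0$ with $s^2+t^2=1$, the map $y\mapsto(sy,tf(y))$ is 1-Lipschitz. By (5),

$$
\mathrm{TU}\ge W(sY,tf(Y))\ge s\,\mathrm{AU}+t\,W(\mathbb E[f(Y)\mid\theta]).
$$

Maximizing over $(s,t)$ gives (6). If $\mathrm{EU}=0$, then $\mathbb E[f(Y)\mid\theta]$ is almost surely constant for every $f$ in a countable determining class of Lipschitz functions. Hence $Q$ is a point mass. The converse is immediate.

Finally, two equally likely points at distance $\Delta$ have width $\Delta/\sqrt{2\pi}$. Taking the supremum in (6) over real 1-Lipschitz $f$ gives the ensemble bound, by Kantorovich–Rubinstein duality. ∎

This proposition and the discussion of A6 in Section 3 prove the "if" part of Theorem 5.1. Sections A.2–A.5 prove the converse.

### A.2 Gaussian laws and the reduction of the chain rule

**Lemma A.1.** *Let $H$ be regular and satisfy A4 and A5. Suppose that*

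$$
H(X,Y)\le H(X)+H(Y),\quad\text{with equality for independent }X,Y. \tag{7}
$$

*Put $c=H(\mathcal N(0,1))$. Then $H(\mathcal N(\mu,\Sigma))=c\operatorname{tr}\Sigma^{p/2}$, and $H(Y)\le c\,\mathbb V(Y)^{p/2}$ for scalar $Y$. If (7) is an equality for all pairs, so is the last inequality.*

*Proof.* The Gaussian formula follows by diagonalizing $\Sigma$.

Let $n$ be a power of two and let $(h_{ki})$ be the Sylvester–Hadamard matrix of order $n$. Its entries are $\pm1$ and its rows are orthogonal. The first row is constant, and each other row has equally many entries of either sign. For independent centered copies $Y_i$ of $Y$, put $F_k=n^{-1/2}\sum_ih_{ki}Y_i$. Then

$$
nH(Y)=H(F_1,\dots,F_n)\le\sum_kH(F_k).
$$

The $F_k$ have at most two distinct laws, and both converge in $\mathsf d_2$ to $\mathcal N(0,\mathbb V(Y))$. Divide by $n$ and use continuity. ∎

Until the end of Section A.5, let $H\ne0$ be regular and satisfy A0, A4, A5 and A6.

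Taking $X=0$ in (3) gives $H(Y)=\sup_\theta\Psi(\tau(Y,\theta))$. By A0 we have $H(X\mid\theta)\le H(X)$, which yields the inequality in (7). For independent $X,Y$, choosing $(Y,\theta)$ independent of $X$ yields equality.

Lemma A.1 and (7) show that $c>0$. We rescale $H$ and $\Psi$ so that $c=1$. Regularity at a point mass gives $p\ge1$. The inequality $2^{p/2}H(Y)=H(Y,Y)\le2H(Y)$ gives $p\le2$.

Let $\mathcal T$ be the set of all summaries, written $\tau=(u,a,v)$. Summaries add under independent products of pairs $(Y,\theta)$, and scaling $Y$ by $\lambda$ multiplies its summary by $\lambda^p$. Thus $\mathcal T$ is a convex cone. On it, define

$$
\Psi^*(\tau)=\inf\{H(X,Y)-H(X\mid\theta):\ \tau(Y,\theta)=\tau\},
$$

where the infimum is over all $(X,Y,\theta)$ in all dimensions. We have $\Psi\le\Psi^*$ and $H(X\mid\theta)+\Psi^*(\tau(Y,\theta))\le H(X,Y)$. Therefore (3) also holds with $\Psi^*$, and we replace $\Psi$ by $\Psi^*$ from now on. Independent products, scaling, and the choice $X=0$ give, respectively,

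$$
\Psi(\tau+\tau')\le\Psi(\tau)+\Psi(\tau'),\qquad \Psi(\mu\tau)=\mu\Psi(\tau)\quad(\mu>0),\qquad \Psi(u,a,v)\le u. \tag{8}
$$

Let $G$ be scalar, and let $s,t>0$ satisfy $s^2+t^2=1$. Applying (3) to $(sG,tG)$ gives

$$
1=\sup_\theta\{s^pa+t^p\Psi(1,a,v)\},\qquad (1,a,v)=\tau(G,\theta). \tag{9}
$$

By Lemma A.1, Jensen's inequality and the law of total variance, every summary in (9) satisfies

$$
a^{2/p}+v^{2/p}\le1. \tag{10}
$$

### A.3 Variance-based measures

**Lemma A.2.** *If $p=2$, then $H=\mathbb V$.*

*Proof.* Take a maximizing sequence $\tau_j=(1,a_j,v_j)$ in (9). By (8) and (10),

$$
a_j\to1,\qquad v_j\to0,\qquad\Psi(\tau_j)\to1,\qquad e_j:=1-a_j-v_j\ge0 .
$$

Fix $u\in[0,1)$. We claim that $\tau_j-(u,u,0)\in\mathcal T$ for large $j$. A Gaussian with no information or with full information gives $(1,1,0),(1,0,1)\in\mathcal T$. If $H=\mathbb V$ on $\mathcal P_1$, then $e_j=0$ and the claim follows.

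Otherwise, Lemma A.1 and continuity provide a centered scalar law $P$ with bounded, compactly supported density and $H(P)<\mathbb V(P)$. For small $\varepsilon>0$ we can write $\mathcal N(0,1)=\varepsilon P+(1-\varepsilon)P'$, with $P'$ a centered law. This mixture has a summary $(1,a_0,0)$ with $a_0<1$. With $\lambda_j=e_j/(1-a_0)\to0$,

$$
\tau_j-(u,u,0)=\lambda_j(1,a_0,0)+v_j(1,0,1)+(a_j-u-\lambda_ja_0)(1,1,0).
$$

The coefficients are eventually non-negative, which proves the claim.

Now (8) gives $\Psi(\tau_j)\le\Psi(u,u,0)+1-u$. Hence $\Psi(u,u,0)\ge u$, and by homogeneity this holds for all $u\ge0$. A constant $\theta$ in (3) then gives $H(X,Y)\ge H(X)+H(Y)$ for all pairs. So (7) is always an equality. Lemma A.1 gives $H=\mathbb V$ on scalars, and summing over coordinates completes the proof. ∎

### A.4 The only other degree is one

Assume $p<2$, and define the cone

$$
\mathcal G=\big\{(u,a,v):\ a,v\ge0,\ \ (a^{2/p}+v^{2/p})^{p/2}\le u\le a+v\big\}.
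$$

**Lemma A.3.** *We have $\mathcal G\subset\mathcal T$, and $\Psi(u,a,v)\le v$ on $\mathcal G$. There is a constant $C\ge1$ such that $\Psi(u,a,v)\le v+C(u-a-v)$ for every summary with $u>a+v$.*

*Proof.* Let $G_1,G_2$ be independent standard normal scalars. Take $Y=xG_1+yG_2$ with $x,y\ge0$, and $\theta=G_2$. The summary is $((x^2+y^2)^{p/2},x^p,y^p)$.

For $X=\lambda G_1$, the covariance of $(X,Y)$ has determinant $\lambda^2y^2$ and largest eigenvalue in $[\lambda^2,\lambda^2+x^2+y^2]$. Therefore

$$
H(X,Y)-H(X\mid\theta)\le(\lambda^2+x^2+y^2)^{p/2}+y^p-\lambda^p .
$$

Since $p<2$, the right side tends to $y^p$ as $\lambda\to\infty$. So $\Psi\le v$ on these Gaussian summaries, which include $(a,a,0)$ and $(v,0,v)$. Every point of $\mathcal G$ is a convex combination of the Gaussian summary with the same $(a,v)$ and of $(a,a,0)+(v,0,v)$. The first assertion follows from (8).

Next, the pair $(G_1,|G_1|)$ has summary $\tau_0=(1,a_0,0)$, where $a_0\le\mathbb E|G_1|^p<1$ by Lemma A.1. Put $C=1/(1-a_0)$, $e=u-a-v>0$ and $a'=a-Cea_0$. If $a'\ge0$, then

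$$
(u,a,v)=Ce\,\tau_0+(a'+v,a',v),
$$

so $\Psi(u,a,v)\le Ce+v$. If $a'<0$, then $\Psi(u,a,v)\le u=a'+v+Ce\le v+Ce$. ∎

**Lemma A.4.** *We have $p=1$. Moreover, for $0<t<1/C$ and $s=\sqrt{1-t^2}$, every summary satisfies*

$$
u\ge sa+tv \tag{11}
$$

*and*

$$
\Psi(u,a,v)\le v+C(u-a). \tag{12}
$$

*Proof.* Fix such a $t$ and consider the expression in braces in (9). If $a+v<1$, Lemma A.3 bounds it by

$$
s^pa+t^pv+Ct^p(1-a-v)\le\max(s,Ct)<1 .
$$

If $a+v\ge1$, then $(1,a,v)\in\mathcal G$ by (10). With $x=a^{1/p}$ and $y=v^{1/p}$, the expression is at most

$$
(sx)^p+(ty)^p\le\max(s,t)^{p-1}(sx+ty)\le\max(s,t)^{p-1}.
$$

The supremum equals one, so $p=1$. Furthermore, a maximizing sequence $\tau_j=(1,a_j,v_j)$ has $sa_j+tv_j\to1$ and $a_j^2+v_j^2\le1$. Consequently,

$$
\tau_j\to(1,s,t),\qquad\Psi(\tau_j)\to t. \tag{13}
$$

Suppose that a summary $\tau=(u,a,v)=\tau(Y,\theta)$ violates (11). The function $(u,a,v)\mapsto u-\sqrt{a^2+v^2}$ vanishes at $(1,s,t)$ and has gradient $(1,-s,-t)$ there. Also $s+t>1$. Hence $(1,s,t)-\mu\tau$ lies in the interior of $\mathcal G$ for some small $\mu>0$, and so does $\tau_j-\mu\tau$ for large $j$. By (8) and Lemma A.3,

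$$
\Psi(\tau_j)\le\mu\Psi(\tau)+v_j-\mu v .
$$

Together with (13), this gives $\Psi(\tau)\ge v$. But (3), applied to $(sY,tY)$, now yields $u\ge sa+t\Psi(\tau)\ge sa+tv$. This contradiction proves (11).

Lemma A.3 proves (12) whenever $u\ge\sqrt{a^2+v^2}$. In the remaining case, take $X=\lambda Y$ in the definition of $\Psi$. Since $a\le u$,

$$
\Psi(u,a,v)\le\inf_{\lambda>0}\big(\sqrt{1+\lambda^2}\,u-\lambda a\big)=\sqrt{u^2-a^2}\le v. \qquad∎
$$

### A.5 Identification of the width

Since $p=1$, regularity and homogeneity make $H$ globally Lipschitz on each $\mathcal P_d$.

**Lemma A.5.** $H\ge W$.

*Proof.* By Brenier's theorem and density in $L^2$, it suffices to prove $H(T(G))\ge\mathbb E\langle T(G),G\rangle$ for smooth, compactly supported $T:\mathbb R^d\to\mathbb R^d$.

Take $s,t$ as in Lemma A.4 and put $\varepsilon_k=ts^{k-1}$, so that $\sum_{k\ge1}\varepsilon_k^2=1$. Write $G=\sum_k\varepsilon_kG_k$ with independent standard Gaussian vectors $G_k$. Set

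$$
Y=T(G),\quad B_k=\sum_{j\le k}\varepsilon_jG_j,\quad \mathcal F_k=\sigma(G_1,\dots,G_k),\quad T_k(x)=\mathbb E\,T(x+s^kG).
$$

Then $\mathbb E[Y\mid\mathcal F_k]=T_k(B_k)$. Apply (11) conditionally on $\mathcal F_{k-1}$, with $\theta=G_k$, and take expectations:

$$
H(Y\mid\mathcal F_{k-1})\ge sH(Y\mid\mathcal F_k)+tH(T_k(B_k)\mid\mathcal F_{k-1}). \tag{14}
$$

The second derivatives of $T_k$ are bounded uniformly in $k$. Thus $T_k(x+\varepsilon_kG_k)$ differs from $T_k(x)+\varepsilon_kDT_k(x)G_k$ by $O(\varepsilon_k^2)$ in $L^2$, uniformly in $x$ and $k$. For any square matrix $A$, Lemma A.1 gives $H(AG_k)=\operatorname{tr}(AA^\top)^{1/2}\ge\operatorname{tr}A$. Lipschitz continuity now yields

$$
H(T_k(B_k)\mid\mathcal F_{k-1})\ge\varepsilon_k\big(\mathbb E\operatorname{tr}DT_k(B_{k-1})-O(t)\big).
$$

By Gaussian integration by parts,

$$
\mathbb E\operatorname{tr}DT_k(B_{k-1})=\mathbb E\operatorname{div}T(G-\varepsilon_kG_k)=\mathbb E\langle T(G),G\rangle+O(t).
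$$

Multiply (14) by $s^{k-1}$, sum over $k$, and use $H\ge0$. This gives $H(Y)\ge\mathbb E\langle T(G),G\rangle-O(t)$. Let $t\downarrow0$. ∎

**Lemma A.6.** $H\le W$.

*Proof. Step 1: removing one coordinate.* For scalar $F$, equations (3) and (12) and Lemma A.1 give

$$
H(X,F)\le\sup_\theta\Big\{H(X\mid\theta)+\mathbb V(\mathbb E[F\mid\theta])^{1/2}+C\big(H(F)-H(F\mid\theta)\big)\Big\}. \tag{15}
$$

Finitely valued $\theta$ suffice here. Indeed, along a finite approximation, $H(X\mid\theta^{(j)})\ge H(X\mid\theta)$ by A0, and the conditional means converge in $L^2$. The conditional laws of $F$ converge almost surely in $\mathsf d_2$ by martingale convergence. Their $H$-values are bounded in $L^2$ by Lemma A.1, so $H(F\mid\theta^{(j)})\to H(F\mid\theta)$.

*Step 2: rotation and iteration.* By continuity and A4, we may assume that $Y\in\mathbb R^d$ is bounded and centered. Let $Y_1,\dots,Y_n$ be independent copies. With the Hadamard matrix of Lemma A.1, put

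$$
F_{k,l}=n^{-1/2}\sum_{i=1}^nh_{ki}Y_{i,l},\qquad k\le n,\ l\le d .
$$

These variables satisfy $\|F_{k,l}\|_2\le\|Y\|_2$ and $\mathbb E F_{k,l}^4\le3\|Y\|_\infty^4$.

Fix $m\in\mathbb N$. Form a list $F_1,\dots,F_N$, with $N=ndm$, in which each $F_{k,l}$ appears $m$ times consecutively. Write $F_r=F_{k(r),l(r)}$ and $L_r=F_r/\sqrt m$. The vector $(L_1,\dots,L_N)$ is an isometric image of $(Y_1,\dots,Y_n)$, so its uncertainty is $nH(Y)$.

We construct finitely valued variables $\theta_1,\dots,\theta_N$ inductively, with $\mathcal F_r=\sigma(\theta_1,\dots,\theta_r)$. On each atom of $\mathcal F_{r-1}$, apply (15) to the conditional law of $((L_{r+1},\dots,L_N),L_r)$, and choose $\theta_r$ within $1/N$ of the supremum. For $r=N$, the first block is taken to be zero. Define

$$
\Delta_r=\mathbb E[F_r\mid\mathcal F_r]-\mathbb E[F_r\mid\mathcal F_{r-1}],\qquad \sigma_r^2=\mathbb E[\Delta_r^2\mid\mathcal F_{r-1}].
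$$

Average the resulting inequalities and sum over $r$. The terms $H(L_r\mid\mathcal F_{r-1})-H(L_r\mid\mathcal F_r)$ telescope within each block of $m$ repetitions, to at most $\|Y\|_2/\sqrt m$. We obtain

$$
nH(Y)\le1+\frac1{\sqrt m}\sum_r\mathbb E\sigma_r+\frac{Cnd\,\|Y\|_2}{\sqrt m}. \tag{16}
$$

*Step 3: a normalized martingale.* Let $\eta_r$ be independent fair signs, independent of all variables so far. Put $\bar\sigma_r=\max(\sigma_r,1/m)$ and

$$
\xi_r=\Delta_r/\bar\sigma_r+\big(1-\sigma_r^2/\bar\sigma_r^2\big)^{1/2}\eta_r .
$$

For the filtration $\mathcal F_r\vee\sigma(\eta_1,\dots,\eta_r)$, these are martingale differences with conditional variance exactly one. We have $\|\xi_r\|_3\le2m\|F_r\|_3+1$, which is bounded independently of $n$ and $r$. Moreover,

$$
\mathbb E[\xi_rF_r]=\mathbb E[\sigma_r^2/\bar\sigma_r]\ge\mathbb E\sigma_r-1/m .
$$

With $e_1,\dots,e_d$ the standard basis, define

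$$
Z_i=(nm)^{-1/2}\sum_rh_{k(r),i}\,\xi_r\,e_{l(r)} .
$$

Then $\sum_i\langle Y_i,Z_i\rangle=m^{-1/2}\sum_r\xi_rF_r$, and (16) becomes

$$
H(Y)\le\frac1n+\frac1n\sum_i\mathbb E\langle Y_i,Z_i\rangle+\frac{d\,(1+C\|Y\|_2)}{\sqrt m}. \tag{17}
$$

*Step 4: the Gaussian limit.* Each $Z_i$ is a sum of $ndm$ martingale differences. Their conditional covariance matrices are deterministic and add up to $I_d$. Replace them, from last to first, by independent Gaussian vectors with the same covariances. For smooth, compactly supported $\phi$, the Taylor terms of orders one and two cancel at each replacement. Hence, for fixed $m$,

$$
|\mathbb E\phi(Z_i)-\mathbb E\phi(G)|\le C_\phi(nm)^{-3/2}\sum_r\big(\mathbb E|\xi_r|^3+2\big)=O(n^{-1/2}),
$$

uniformly in $i$. Since $\mathbb E|Z_i|^2=d$, it follows that $\max_i\mathsf d_2(Z_i,G)\to0$ as $n\to\infty$. By gluing couplings,

$$
\mathbb E\langle Y_i,Z_i\rangle\le W(Y)+\|Y\|_2\,\mathsf d_2(Z_i,G).
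$$

Insert this into (17), let $n\to\infty$, and then let $m\to\infty$. ∎

Lemmas A.2 and A.4–A.6 complete the proof of Theorem 5.1. Corollary 5.3 follows from that theorem and Proposition 5.2, since every multiple of the variance, including zero, violates A1.

### A.6 Minimality of the width

*Proof of Theorem 5.4.* We first prove that, for every coupling of $X$ and $Y$ in $\mathbb R^d$,

$$
H(X+Y)\le H(X)+H(Y). \tag{18}
$$

By continuity, assume that both are bounded. For independent copies $(X_i,Y_i)$ of the pair, set

$$
A=(X_1,\dots,X_n,Y_{n+1},\dots,Y_{2n}),\qquad B=(Y_1,\dots,Y_n,X_{n+1},\dots,X_{2n}).
$$

Let $U$ exchange the two halves of a vector, so that $UA$ has the law of $B$. Let $\zeta$ be an independent fair $\{0,1\}$-valued variable. The law of $U^\zeta A$ is the equal mixture of the laws of $A$ and $B$. It therefore dominates the law of $(A+B)/2$ in convex order.

Let $R=O(\sqrt n)$ bound $|A|$. On the support of $(A,\zeta)$,

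$$
|U^za-U^{z'}a'|\le|a-a'|+2R|z-z'| .
$$

Fix $0<\kappa<1$. By Cauchy–Schwarz, $U^\zeta A$ is a 1-Lipschitz function of $(A/\sqrt\kappa,\ 2R\zeta/\sqrt{1-\kappa})$. By Kirszbraun's theorem, this function has a 1-Lipschitz extension to the whole space. Additivity, homogeneity, A3 and monotonicity under contractions now give

$$
nH(X+Y)=H\Big(\frac{A+B}2\Big)\le H(U^\zeta A)\le\frac{n\,(H(X)+H(Y))}{\sqrt\kappa}+\frac{2R\,H(\zeta)}{\sqrt{1-\kappa}} .
$$

Divide by $n$, let $n\to\infty$, and then let $\kappa\uparrow1$. This proves (18).

Applying (18) to $(X,0)$ and $(0,Y)$ gives (7). By Lemma A.1, every $Z\in\mathbb R^d$ then satisfies

$$
H(Z)\le c\sum_l\mathbb V(Z_l)^{1/2}\le c\,(d\,\mathbb E|Z|^2)^{1/2}.
$$

For any coupling of $Y$ with $G$, it follows that

$$
cd=H(G)\le H(G-\varepsilon Y)+\varepsilon H(Y)\le cd-\varepsilon c\,\mathbb E\langle Y,G\rangle+\varepsilon H(Y)+O(\varepsilon^2).
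$$

Letting $\varepsilon\downarrow0$ and maximizing over couplings gives $H(Y)\ge cW(Y)$. ∎
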